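# Listing the maximal efficient faces of a multiple objective linear program is hard even when all vertices and facets are known

Claude

*Autonomous unpublished manuscript*

**Abstract**

The problem of listing the maximal efficient faces of the objective set $Y$ of a linear $k$-objective minimization problem is considered. The number $k$ is part of the input, and the vertices, extreme rays and facets of $\tilde Y:=Y+\mathbb R^k_+$ are all given. Dauer and Gallagher obtained the maximal efficient faces of dimensions $k-1$ and $k-2$ from these data and asked for an efficient procedure for the others. It is shown that, unless P = NP, no procedure lists all of them in time polynomial in the size of the input and the output, even when $Y$ is a polytope. Deciding whether a given list is complete is coNP-hard, and counting the faces is #P-hard. The same conclusions hold for the maximal faces of a polytope disjoint from a given facet, with the vertex–facet incidences as input. When efficient rays are allowed, it is coNP-hard even to decide whether every maximal efficient face has dimension $k-1$.

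*Keywords:* Multiple criteria linear programming; Objective space analysis; Maximal efficient faces; Output-sensitive complexity

## 1. Introduction

A classical task in multiple criteria optimization is to describe the whole efficient set of the program

$$\text{(MOLP)}\qquad \text{Minimize } Cx\quad\text{subject to } x\in X,$$

where $X$ is a polyhedron and $C$ is a matrix with $k$ rows. This set is the union of the maximal efficient faces of $X$, and many methods have been proposed for listing them [1,6,12,19].

Dauer and Gallagher [5] showed that these faces correspond to the maximal efficient faces of the objective set $Y:=C[X]$, and they divided the computation into two stages. The first produces the vertices and extreme rays of $\tilde Y:=Y+\mathbb R^k_+$ and an irredundant system $Hy\ge g$ defining it. The second, their Algorithm MEF, extracts from these data all maximal efficient faces of dimensions $k-1$ and $k-2$. They left open whether the faces of lower dimension can be generated efficiently [5, Remark 4.1(d) and Section 5].

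For fixed $k$ the second stage is polynomial, since each face is an intersection of at most $k$ facets. When $k$ is part of the input there may be exponentially many maximal efficient faces. The natural goal is then an *output-polynomial* algorithm, one whose running time is polynomial in the combined size of its input and output.

Earlier complexity results do not settle the question. For fixed $k$, Bökler and Mutzel [4] list the vertices of $\tilde Y$ in output-polynomial time when an ideal point exists. In constraint space, listing the efficient extreme points is hard [3], because listing the vertices of a polyhedron is hard [13]. Both results concern the first stage.

For the second stage there are reasons for optimism. If $Y$ is a polytope, the efficient faces are the bounded faces of $\tilde Y$, and Herrmann, Joswig and Pfetsch [8] list *all* bounded faces in output-polynomial time from the incidences. If $\tilde Y$ is a simplicial cone, the problem is one of listing the minimal transversals of a hypergraph. That problem has a quasi-polynomial algorithm [7], and a conditional quasi-polynomial lower bound has recently been given [14]. Babin and Kuznetsov [2] proved that its analogue for an arbitrary lattice, given by its irreducible elements, is not output-polynomial unless P = NP. Their reduction, however, is free to choose the incidence relation, whereas here it must be the complete incidence relation of a polyhedron.

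This paper answers the question of Dauer and Gallagher in the negative, assuming P ≠ NP. The main result is Theorem 4.3. From a Boolean formula it constructs, in polynomial time, a polytope $Y$, all vertices and facets of $\tilde Y$, and a list of maximal efficient faces. The faces missing from the list correspond one-to-one to the satisfying assignments. Theorem 4.5 gives a sharper statement when $Y$ may be unbounded: it is coNP-hard to decide whether the output of Algorithm MEF itself is complete.

The logical pattern of the reduction is familiar from [15,2]: complementary pairs of literals give the known solutions, and satisfying assignments give the missing ones. The new work is to realize this pattern with polynomially many vertices and polynomially many facets at the same time. Section 2 passes to weight space, Section 3 develops the geometric constructions, and Section 4 applies them. Section 5 contains a summary and two open questions.

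## 2. Efficient faces in weight space

We first fix terminology. All data are rational. The notation $w>0$ means that every component of $w$ is positive. We write $\mathbf 1$ for a vector of ones, $e_i$ for a unit vector, and $\alpha^+$ for $\max\{\alpha,0\}$. The symbol $[\,\cdot\,]$ equals 1 if the enclosed statement holds and 0 otherwise.

A *double description* of a polyhedron consists of a finite set of generating points and directions together with a finite defining system of inequalities. Redundant members of either list can be removed in polynomial time by linear programming. We refer to [16] for this and other standard polyhedral facts.

A point $y\in Y$ is *efficient* if no other point $y'\in Y$ satisfies $y'\le y$. A nonempty face is efficient if all its points are, and it is a *maximal efficient face* if no larger face is efficient. The polyhedra $Y$ and $\tilde Y$ have the same efficient faces, namely the nonempty sets of minimizers of the functions $w^{\mathrm T}y$ with $w>0$.

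Let $Hy\ge g$ define $\tilde Y$, let $h_j$ be the rows of $H$, and let $\mathrm{id}(F)$ index the inequalities active on all of a nonempty face $F$. The matrix $H$ is nonnegative, and [5, Proposition 3.1(b)] states that

$$F\text{ is efficient}\iff \sum_{j\in \mathrm{id}(F)}h_j>0. \tag{1}$$

A polyhedral cone $K\subseteq\mathbb R^m_+\times\mathbb R^d$, with $m,d\ge1$, will be called a *weight cone* if

(W1) for every $w\ge0$ there is a $z$ with $(w,z)\in K$, and

(W2) $(0,z)\in K$ if, and only if, $z\ge 0$.

We call $w$ the *weight* of $(w,z)$. A point is *positive* if its weight satisfies $w>0$, and a face is positive if it contains a positive point. A *minimal positive face* is minimal under inclusion among the positive faces. Each positive point of such a face lies in its relative interior.

The following proposition is a form of the geometric duality of Heyde and Löhne [9].

**Proposition 2.1.** *Let $K\subseteq\mathbb R^k_+\times\mathbb R$ be a weight cone, and let*

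$$P=\{y: w^{\mathrm T}y+z\ge0\text{ for all }(w,z)\in K\}.$$

(a) *There is a finite nonempty set $V$ such that $P=\operatorname{conv}(V)+\mathbb R^k_+$ and*

$$K=\{(w,z): w\ge0,\ w^{\mathrm T}v+z\ge0\text{ for all }v\in V\}. \tag{2}$$

*A double description of $K$ yields one of $P$ in polynomial time.*

(b) *The map $F\mapsto F^\circ:=\{(w,z)\in K:w^{\mathrm T}y+z=0\text{ for all }y\in F\}$ is a bijection from the maximal efficient faces of $P$ to the minimal positive faces of $K$. The latter are proper faces, and $\dim F+\dim F^\circ=k$.*

**Proof.** (a): By (W2), every defining inequality $a^{\mathrm T}w+\beta z\ge0$ of $K$ has $\beta\ge0$, and at least one has $\beta>0$. If $\beta=0$, then $a\ge0$ by (W1), so the inequality follows from $w\ge0$. Dividing the others by $\beta$ gives (2). The dual cone $K^*$ is therefore generated by the vectors $(v,1)$ and $(e_i,0)$, and $P=\{y:(y,1)\in K^*\}$ has the stated form. The generators of $K$ give inequalities defining $P$.

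(b): Both $K$ and $K^*$ are pointed and full-dimensional. By the duality of their faces, $F\mapsto F^\circ$ is an inclusion-reversing bijection from the nonempty faces of $P$ to the faces of $K$ not containing $(0,1)$, and $\dim F+\dim F^\circ=k$. For an irredundant system $Hy\ge g$ defining $P$, the face $F^\circ$ is generated by the vectors $(h_j,-g_j)$ with $j\in\mathrm{id}(F)$. By (1), $F$ is efficient exactly when $F^\circ$ is positive.

A positive face containing $(0,1)$ contains an interior point of (2), and hence equals $K$. But $K$ is not a minimal positive face, since decreasing $z$ moves any positive point to the boundary. The assertion follows. □

## 3. Cones with few generators and few inequalities

We first show that the minimal positive faces of any face of a weight cone can be realized as maximal efficient faces at polynomial cost. We then construct the particular cone to which this will be applied.

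The first lemma reduces $d$ to one. It is a variant of the Cayley embedding (see [10]), with a separation of scales that keeps the number of generators small.

**Lemma 3.1.** *From a double description of a weight cone $K\subseteq\mathbb R^m_+\times\mathbb R^d$ one can compute, in polynomial time, a double description of a weight cone $K'\subseteq\mathbb R^{m+d}_+\times\mathbb R$ and a linear map $\pi$ with $\pi(K')=K$ such that*

(a) *$G\mapsto K'\cap\pi^{-1}(G)$ is a bijection from the positive faces of $K$ to those of $K'$, and*

(b) *every positive face of $K'$ has dimension at least two.*

**Proof.** Let $\mathcal R$ be the set of listed generators of $K$ with nonzero weight. Put

$$\theta_i(w,z)=z_i+iM\,\mathbf 1^{\mathrm T}w,\qquad i=1,\dots,d,$$

where $M$ is so large that $\theta_1(\rho)\le\dots\le\theta_d(\rho)$ for every $\rho\in\mathcal R$. Such an $M$ of polynomial size can be read from the generators. Define

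$$K'=\{(\xi,\tau):\xi\in K,\ u_i:=\theta_i(\xi)-\tau\ge0\text{ for all }i\},\qquad \pi(\xi,\tau)=\xi .$$

Clearly $\pi(K')=K$. We regard $K'$ in the coordinates $(w,u,\tau)$, with weight $(w,u)$. These are linear coordinates, since $z_i=u_i+\tau-iM\mathbf 1^{\mathrm T}w$.

Given $(w,u)\ge0$, choose $(w,z^0)\in K$. For large $\tau$ we have $z\ge z^0$, and hence $(w,z)\in K$. This proves (W1). If $(w,u)=0$, then $z=\tau\mathbf 1$, which proves (W2).

No inequality $u_i\ge0$ is active on all of a positive face of $K'$. Such a face is therefore $K'\cap\pi^{-1}(G)$ for a face $G$ of $K$, which is its image under $\pi$ and is positive. Conversely, a positive point of $G$ lifts to a positive point of $K'$ when $\tau$ is sufficiently negative. This proves (a). Each of these faces also contains $(\xi,\tau)=(0,-1)$, which proves (b).

It remains to find generators. Write $\hat e_i=(0,e_i)\in K$. We claim that $K'$ is generated by the vectors $(\hat e_i,0)$, $(0,-1)$, $(\sum_i\hat e_i,1)$ and

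$$\rho^q=\Big(\rho+\sum_i(\theta_q(\rho)-\theta_i(\rho))^+\hat e_i,\ \theta_q(\rho)\Big),\qquad \rho\in\mathcal R,\ 1\le q\le d.$$

All of them belong to $K'$. Let $(\xi,\tau)\in K'$. By (W2) we may write $\xi=\sigma+\sum_i\beta_i\hat e_i$, where $\beta\ge0$ and $\sigma=\sum_{\rho\in\mathcal R}\alpha_\rho\rho$ with $\alpha\ge0$. Then $\beta_i\ge(\tau-\theta_i(\sigma))^+$, so it suffices to generate

$$\omega(\tau)=\Big(\sigma+\sum_i(\tau-\theta_i(\sigma))^+\hat e_i,\ \tau\Big).$$

The curve $\omega$ is piecewise affine, with breakpoints at the numbers $\theta_q(\sigma)$. Since the $\theta_i$ are ordered in the same way on all members of $\mathcal R$,

$$\omega(\theta_q(\sigma))=\sum_\rho\alpha_\rho\rho^q .$$

The two unbounded pieces of the curve have directions $(0,-1)$ and $(\sum_i\hat e_i,1)$. The claim follows. □

The next lemma preserves one face of the cone and makes all minimal positive faces outside it one-dimensional.

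**Lemma 3.2.** *Let $K\subseteq\mathbb R^k_+\times\mathbb R$ be a weight cone with a given double description, let $J$ be a linear function nonnegative on $K$, and let $K_0=K\cap\{J=0\}$. One can compute, in polynomial time, a double description of a weight cone $\hat K\subseteq\mathbb R^k_+\times\mathbb R$ such that $K_0$ is a face of $\hat K$ and every minimal positive face of $\hat K$ not contained in $K_0$ is a ray.*

**Proof.** Write $K$ as in (2). Let $\zeta=\varepsilon(\mathbf 1,-M)$, where $M>\mathbf 1^{\mathrm T}v$ for all $v\in V$ and $\varepsilon>0$ is so small that $J(\zeta)>-1$. Put

$$\hat K=\{\xi+\alpha\zeta:\xi\in K,\ 0\le\alpha\le J(\xi)\}.$$

This cone is generated by the generators $\rho$ of $K$ and the points $\rho+J(\rho)\zeta$ with $J(\rho)>0$. We call the latter points *new*; they are positive. Inequalities for $\hat K$ are obtained by Fourier–Motzkin elimination of the single variable $\alpha$.

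Since $\hat K\supseteq K$ and $\zeta$ has positive weight, $\hat K$ is a weight cone. Moreover, $J(\xi+\alpha\zeta)>0$ whenever $J(\xi)>0$ and $0\le\alpha\le J(\xi)$. Hence $J$ exposes $K_0$ in $\hat K$.

Let $G$ be a minimal positive face of $\hat K$ not contained in $K_0$. If an extreme ray of $G$ is spanned by a new generator, then $G$ equals that ray by minimality. Suppose this is not so. Then $G\subseteq K$, and $G$ contains a generator $\rho$ of $K$ with $J(\rho)>0$.

By Proposition 2.1(b), $G$ is proper. Let $\eta\ne0$ be a linear function that is nonnegative on $\hat K$ and vanishes on $G$. As $\eta$ is nonnegative on $K$, it is a nonnegative combination of the functions $w_i$ and $w^{\mathrm T}v+z$. It vanishes at a positive point of $K$, so no $w_i$ occurs in the combination. Every $w^{\mathrm T}v+z$ is negative at $\zeta$, and therefore

$$\eta(\rho+J(\rho)\zeta)=J(\rho)\eta(\zeta)<0.$$

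This contradicts the nonnegativity of $\eta$ on $\hat K$. □

**Theorem 3.3.** *Let $K\subseteq\mathbb R^m_+\times\mathbb R^d$ be a weight cone with a given double description, let $J$ be a linear function nonnegative on $K$, let $K_0=K\cap\{J=0\}$, and let $k=m+d$. One can compute, in polynomial time, a polytope $Y\subseteq\mathbb R^k$ and an irredundant double description of $\tilde Y$ such that*

(a) *the maximal efficient faces of $Y$ of dimension at most $k-2$ correspond one-to-one to the minimal positive faces of $K_0$, and*

(b) *from a positive point of a minimal positive face of $K_0$, the corresponding face of $Y$ can be computed in polynomial time.*

**Proof.** (a): Apply Lemma 3.1, and then apply Lemma 3.2 to $K'$ and $J\circ\pi$. The minimal positive faces of the resulting cone are of two kinds. Those in $K'\cap\pi^{-1}(K_0)$ correspond to the minimal positive faces of $K_0$ and have dimension at least two. All others are rays. Now apply Proposition 2.1, remove redundancies, and let $Y$ be the convex hull of the vertices of $P$.

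(b): Lift the point to a positive point of $K'$. The lifted point is relatively interior to the face $F^\circ$ in question. Hence $F$ is the set of minimizers over $Y$ of its weight. □

We turn to the particular cone. Fix $t\ge1$ and put $s=2t$. Let $E$ be the space of vectors

$$p=(r_0,\dots,r_s;\ l_1,\dots,l_{s+3}),$$

where two vectors are identified if they differ by a multiple of $\mathbf 1$. Thus $\dim E=2s+3$, and we may normalize $r_0=0$. Let

$$\Gamma=\{(i,j):0\le i\le s,\ i<j\le s+3\},\qquad \Gamma^\circ=\Gamma\setminus\{(0,s+1),(0,s+2)\},$$

$$W=\{p\in E: l_j\ge r_i\text{ for all }(i,j)\in\Gamma\}.$$

One may think of $l_i$ and $r_i$, for $1\le i\le s$, as the left and right ends of intervals placed in order between $r_0$ and $\min\{l_{s+1},l_{s+2},l_{s+3}\}$. Their lengths $r_i-l_i$ are allowed to be negative. For this reason the inequalities indexed by $\Gamma^\circ$ can all be strict even when there is no room between the two bounds.

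The slacks of these inequalities will serve as weights. They are linearly dependent, so we must extend $W$ to a cone in which the weights vary freely. Put

$$\bar r_i=\max_{i'\le i}r_{i'},\qquad \underline l_j=\min_{j'\ge j}l_{j'},$$

and, for $(i,j)\in\Gamma^\circ$,

$$\varphi_{ij}(p)=l_j-r_i+(\bar r_i-\underline l_j)^+ . \tag{3}$$

Equivalently,

$$\varphi_{ij}(p)=(l_j-\underline l_j)+(\bar r_i-r_i)+(\underline l_j-\bar r_i)^+ , \tag{4}$$

in which each of the three terms is nonnegative. Define

$$D=\{(w,p)\in\mathbb R^{\Gamma^\circ}\times E: w\ge\varphi(p)\}.$$

Let $R_i\in E$ have $r_i=-1$, let $L_j\in E$ have $l_j=1$, and let their other entries be zero. Let $S_{ab}\in E$ have $r_i=[i\ge a]$ and $l_j=[j\ge b]$ for all $i$ and $j$.

**Proposition 3.4.** (a) *The function $J_D=\sum_{(i,j)\in\Gamma^\circ}(w_{ij}-l_j+r_i)$ is nonnegative on $D$. Its zeros in $D$ are the points with $p\in W$ and $w_{ij}=l_j-r_i$ for all $(i,j)\in\Gamma^\circ$.*

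(b) *$(0,p)\in D$ if, and only if,*

$$l_1\le\dots\le l_{s+3}\le r_0\le\dots\le r_s. \tag{5}$$

(c) *$D$ is defined by $O(s^4)$ linear inequalities. It is generated by the vectors $(e_{ij},0)$ and the vectors $(\varphi(p),p)$, where $p$ is an $R_i$, an $L_j$, or an $S_{ab}$ with $0\le a\le s+1$ and $a<b\le s+4$.*

**Proof.** (a): Nonnegativity follows from (3). If $J_D=0$, then $w_{ij}=l_j-r_i$ and $\bar r_i\le\underline l_j$ for all $(i,j)\in\Gamma^\circ$. This gives all inequalities of $W$, the two indexed outside $\Gamma^\circ$ coming from $\bar r_0\le\underline l_1$. Conversely, if $p\in W$, then $r_{i'}\le l_{j'}$ whenever $i'\le i<j\le j'$. Hence $\varphi_{ij}(p)=l_j-r_i$ on $W$.

(b): Every index $i$ and every index $j$ occurs in $\Gamma^\circ$. By (4), $\varphi(p)=0$ therefore forces both sequences to be nondecreasing, and the pair $(0,s+3)$ gives $l_{s+3}\le r_0$. The converse is immediate from (4).

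(c): By (3), $D$ is defined by the inequalities $w_{ij}\ge l_j-r_i$ and

$$w_{ij}\ge l_j-r_i+r_{i'}-l_{j'}\qquad(i'\le i,\ j'\ge j).$$

For the generators, it suffices to decompose a point $(\varphi(p),p)$. Let $\alpha_0<\dots<\alpha_q$ be the distinct entries of $(\bar r;\underline l)$, and let $S^{(h)}$ be the indicator vector of the entries that are at least $\alpha_h$. Both sequences are nondecreasing, so $S^{(h)}$ is some $S_{ab}$ with $0\le a\le s+1$ and $1\le b\le s+4$. In $E$ we have

$$p=\sum_j(l_j-\underline l_j)L_j+\sum_i(\bar r_i-r_i)R_i+\sum_{h=1}^q(\alpha_h-\alpha_{h-1})S^{(h)}. \tag{6}$$

Directly from the definitions,

$$\varphi_{ij}(L_{j'})=[j=j'],\qquad \varphi_{ij}(R_{i'})=[i=i'],\qquad \varphi_{ij}(S_{ab})=[i<a]\,[j\ge b].$$

Applying $\varphi_{ij}$ to each vector in the three sums of (6) thus gives the three terms of (4). So (6) lifts to a decomposition of $(\varphi(p),p)$.

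Finally, if $b\le a$, then $S_{ab}=S_{a,a+1}+L_b+\dots+L_a$. All these vectors lie in $W$, where $\varphi$ is linear. The vectors $S_{ab}$ with $b\le a$ can therefore be omitted. □

We shall use the following linear functions on $D$:

$$f^+=w_{01}+l_{s+1}-l_1,\qquad f^-=w_{01}+l_{s+2}-l_1,$$

$$\delta_c=w_{2c-1,2c+1}-w_{2c-1,2c}-w_{2c,2c+1},\qquad c=1,\dots,t.$$

On the face $J_D=0$ they reduce to

$$f^+=l_{s+1}-r_0,\qquad f^-=l_{s+2}-r_0,\qquad \delta_c=r_{2c}-l_{2c}. \tag{7}$$

Their essential property is that each generator affects at most one $\delta_c$.

**Lemma 3.5.** *The functions $f^+$ and $f^-$ are nonnegative on $D$. Each generator in Proposition 3.4(c) satisfies one of the following: $\delta=0$; $\delta=e_c$ for some $c$; or $\delta=-e_c$ for some $c$ and $f^+=f^-=0$. For each $c$ there are four generators of the last kind.*

**Proof.** By (4), $w_{01}\ge l_1-\underline l_1$, which gives $f^\pm\ge0$.

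Each coordinate $w_{ij}$ occurs in at most one $\delta_c$, and $w_{01}$ occurs in none. This settles the vectors $(e_{ij},0)$, two of which have $\delta=-e_c$.

For $R_i$ and $L_j$, formula (7) applies. It gives $\delta=0$ except for $R_{2c}$ and $L_{2c}$, which have $\delta=-e_c$ and $f^\pm=0$.

For $S_{ab}$ with $a<b$, every $w_{i,i+1}$ vanishes. Hence $\delta_c=w_{2c-1,2c+1}=[(a,b)=(2c,2c+1)]$. □

**Example 3.6.** Let $s=2$ and $p=(0,2,1;\,3,1,2,4,2)$. Then $p\notin W$, because $l_2<r_1$. Here $(\bar r;\underline l)=(0,2,2;\,1,1,2,2,2)$, and the proof of Proposition 3.4 gives

$$p=S_{12}+S_{13}+R_2+3L_1+2L_4 .$$

Formula (3) gives $\varphi_{12}(p)=0$ and $\varphi_{24}(p)=3$. Accordingly, none of the five terms contributes to $\varphi_{12}$, while $R_2$ and $2L_4$ contribute 1 and 2 to $\varphi_{24}$.

## 4. Application to multiple objective linear programming

Consider a Boolean formula in conjunctive normal form with variables $\nu=1,\dots,n$, literals $\nu^+$ and $\nu^-$, and nonempty clauses $B_1,\dots,B_t$. An assignment is identified with its set of true literals. We call the formula *normal* if $n\ge3$, every *complementary pair* $\{\nu^+,\nu^-\}$ is one of the clauses, and every variable occurs in at most four clauses. In particular, $t\le4n$.

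Any formula can be made normal, with linear growth and without changing the number of satisfying assignments. As in [17], replace the occurrences of each variable by copies joined in a cycle of implications. If necessary, add variables fixed by unit clauses so that $n\ge3$. Then add the complementary pairs, which are tautologies.

Given a normal formula, take one copy of $D$ for each variable. Denote the functions $f^+,f^-,\delta_c$ of copy $\nu$ by $f_{\nu^+},f_{\nu^-},\delta^\nu_c$. Put

$$\gamma_c=\sum_{\lambda\in B_c}f_\lambda+\sum_{\nu=1}^n\delta_c^\nu,\qquad K=\{\xi\in D^n:\gamma_c(\xi)\ge0\text{ for }c=1,\dots,t\}.$$

The weight of a point consists of the vectors $w$ of all copies. As coordinates $z$ on $E^n$ we use the consecutive differences in the chain (5) of each copy.

**Proposition 4.1.** *$K$ is a weight cone in a space of dimension $O(n^3)$, and a double description of $K$ can be computed in polynomial time.*

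**Proof.** At weight zero all $\delta_c^\nu$ vanish, so the inequalities $\gamma_c\ge0$ hold automatically on $D^n$. Thus (W2) follows from Proposition 3.4(b). Given any weight $w\ge0$, take $z=M\mathbf 1$ with $M\ge0$. This point lies in $D^n$ and has every $f_\lambda\ge M$, while the $\delta_c^\nu$ depend only on $w$. It therefore lies in $K$ for large $M$, which proves (W1).

The inequalities are explicit, so it remains to find generators. The cone $D^n$ is generated by the $O(nt^2)$ generators of the individual copies. By Lemma 3.5, each is of one of two kinds. A *supplier* $\rho$ has $\gamma(\rho)\ge0$, with at most five nonzero components. A *consumer for $c$* has $\gamma=-e_c$, and there are $4n$ of these for each $c$. We claim that $K$ is generated by the vectors

$$\rho+\sum_{c}\gamma_c(\rho)\kappa_c, \tag{8}$$

where $\rho$ is a supplier and each $\kappa_c$ is either zero or a consumer for $c$. These vectors lie in $K$, and each supplier yields at most $(4n+1)^5$ of them.

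Write $\xi\in K$ as a nonnegative combination $\sum_\rho\alpha_\rho\rho+\sum_\kappa\mu_\kappa\kappa$ of suppliers and consumers, and put $\sigma_c=\sum_\rho\alpha_\rho\gamma_c(\rho)$. The inequality $\gamma_c(\xi)\ge0$ says that the coefficients of the consumers for $c$ sum to at most $\sigma_c$. Choose $\kappa_c$ at random, equal to each such consumer $\kappa$ with probability $\mu_\kappa/\sigma_c$ and equal to zero otherwise. If $\sigma_c=0$, take $\kappa_c=0$. Then $\xi$ is the expectation of

$$\sum_\rho\alpha_\rho\Big(\rho+\sum_c\gamma_c(\rho)\kappa_c\Big),$$

and so it is a nonnegative combination of the vectors (8). □

Let $J$ be the sum of the functions $J_D$ of the copies. By Proposition 3.4(a), the face $K_0=K\cap\{J=0\}$ may be identified with

$$Q=\{p\in W^n:\gamma_c(p)\ge0\text{ for all }c\},$$

where $f_\lambda$ and $\delta_c^\nu$ are now given by (7). Thus $Q$ is defined by three kinds of inequalities:

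- the *gap inequalities* $l_j-r_i\ge0$, for $(i,j)\in\Gamma^\circ$, in each copy;
- the *literal inequalities* $f_\lambda\ge0$;
- the *clause inequalities* $\gamma_c\ge0$.

A point of $Q$ is positive exactly when all gap inequalities are strict. Put $T(p)=\{\lambda:f_\lambda(p)>0\}$, and let $\mathcal T$ consist of the $n$ complementary pairs and all satisfying assignments. No member of $\mathcal T$ contains another.

**Proposition 4.2.** (a) *If $p\in Q$ is positive, then $T(p)$ contains a complementary pair or is a satisfying assignment.*

(b) *For each $T\in\mathcal T$ one can compute positive points $p_T,p'_T\in Q$ with $T(p_T)=T(p'_T)=T$, $\gamma(p_T)>0$ and $\gamma(p'_T)=0$.*

(c) *The minimal positive faces of $Q$ are the distinct faces*

$$G_T=\{p\in Q:\gamma(p)=0,\ f_\lambda(p)=0\text{ for }\lambda\notin T\},\qquad T\in\mathcal T.$$

**Proof.** Normalize $r_0=0$ in each copy.

(a): Suppose $T(p)$ contains no complementary pair. Then $\min\{l_{s+1},l_{s+2}\}=0$ in each copy, and the strict gap inequalities give $r_{2c}<0<l_{2c}$. Thus every $\delta_c^\nu$ is negative, and $\gamma_c\ge0$ forces $T(p)$ to meet $B_c$. As the complementary pairs are among the clauses, $T(p)$ is a satisfying assignment.

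(b): Put $\beta=1/(2s+1)$ and $\varepsilon=\beta/(2n)$. In copy $\nu$ set

$$l_{s+1}=[\nu^+\in T],\qquad l_{s+2}=[\nu^-\in T],\qquad l_{s+3}=1,$$

and, for $1\le i\le s$,

$$(l_i,r_i)=\begin{cases}((2i-1)\beta,\ 2i\beta)&\text{if }T=\{\nu^+,\nu^-\},\\ (\varepsilon,\,-\varepsilon)&\text{otherwise.}\end{cases}$$

All gap inequalities are strict. If $T$ is a complementary pair, then $\gamma_c\ge\beta-2(n-1)\varepsilon>0$. If $T$ is a satisfying assignment, then $\gamma_c\ge1-2n\varepsilon>0$. This defines $p_T$. To obtain $p'_T$, increase $l_{2c}$ in the first copy by $\gamma_c(p_T)$, for each $c$.

(c): Each $G_T$ is positive, since it contains $p'_T$. Let $G$ be any positive face, and let $p$ be a relative interior point of $G$. Then $p$ is positive, so $T(p)\supseteq T$ for some $T\in\mathcal T$. Every inequality active at $p$ is a clause inequality or a literal inequality with $\lambda\notin T$. Hence $G\supseteq G_T$. Finally, $G_T\subseteq G_{T'}$ implies $p'_T\in G_{T'}$, so $T\subseteq T'$ and therefore $T=T'$. □

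We can now prove the main result.

**Theorem 4.3.** *From a normal formula with $n$ variables one can compute, in polynomial time, a polytope $Y\subseteq\mathbb R^k$ with $k=O(n^3)$, the vertices of $\tilde Y$, an irredundant system $Hy\ge g$ defining $\tilde Y$, and a list $\mathcal L$ of maximal efficient faces of $Y$, such that the maximal efficient faces not in $\mathcal L$ correspond one-to-one to the satisfying assignments.*

**Proof.** By Proposition 4.1, Theorem 3.3 applies to $K$ and $J$. It gives $Y$ and an irredundant double description of $\tilde Y$. By Proposition 4.2(c), the maximal efficient faces of dimension at most $k-2$ correspond to the members of $\mathcal T$. By (1), the remaining maximal efficient faces are the facets of $\tilde Y$ with $h_j>0$.

Let $\mathcal L$ consist of these facets and the $n$ faces corresponding to complementary pairs. The latter are computed from the points $p'_T$ by Theorem 3.3(b). □

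**Corollary 4.4.** *Suppose that $k$ is part of the input, $Y$ is a polytope, and an irredundant double description of $\tilde Y$ is given.*

(a) *It is coNP-hard to decide whether a given list of maximal efficient faces is complete.*

(b) *Unless P = NP, the maximal efficient faces cannot be listed in output-polynomial time. Unless all problems in NP have quasi-polynomial algorithms, they cannot be listed in time quasi-polynomial in the size of the input and output.*

(c) *Counting the maximal efficient faces is #P-hard.*

*The same three statements hold for the maximal faces of a polytope disjoint from a given facet, when the vertex–facet incidences are given and that facet is a simplex.*

**Proof.** (a): The list $\mathcal L$ is complete exactly when the formula is unsatisfiable.

(b): We use the standard argument of [15]. Run a listing algorithm for the number of steps that its time bound allows when the output is $\mathcal L$. The formula is unsatisfiable exactly when the algorithm stops within that time and has listed $|\mathcal L|$ faces.

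(c): The number of faces exceeds $|\mathcal L|$ by the number of satisfying assignments, which is #P-hard to compute [18].

For the last assertion, take a bounded cross-section of the cone generated by the vectors $(e_i,0)$ and the vectors $(v,1)$, where $v$ ranges over the vertices of $\tilde Y$. Its incidences are read from the double description, and the vectors $(e_i,0)$ determine a simplex facet. The nonempty faces disjoint from that facet correspond to the bounded faces of $\tilde Y$. Since $Y$ is a polytope, these are precisely the efficient faces. □

The setting of [5] also allows efficient rays. In that setting the list of known faces can be made to consist of facets alone.

**Theorem 4.5.** *From a normal formula with $n$ variables one can compute, in polynomial time, an irredundant double description of a pointed cone $Y=\tilde Y\subseteq\mathbb R^k$, with $k=O(n^2)$, whose maximal efficient faces of dimension less than $k-1$ correspond one-to-one to the satisfying assignments. Each such face $F$ has $\dim F=k-n$ and $|\mathrm{id}(F)|=n$.*

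*Consequently, when $Y$ may be unbounded, it is coNP-hard to decide from an irredundant double description of $\tilde Y$ whether every maximal efficient face has dimension $k-1$.*

**Proof.** We use $Q$ itself as the objective set, with $k=n(2s+3)$. Its generators are the vectors (8) on which $J$ vanishes, and its inequalities were listed above. It is pointed, because it is isomorphic to a face of a weight cone.

Let $p_\nu$ denote $p_T$ for $T=\{\nu^+,\nu^-\}$. The values of the $f_\lambda$ show that $p_1,\dots,p_n$ are linearly independent. Their sum satisfies every inequality strictly, so it is an interior point of $Q$. Extend $p_1,\dots,p_n$ to a basis of $E^n$ by interior points, chosen among small coordinate perturbations of this sum, and use this basis as coordinates.

Then $Y:=Q$ contains $\mathbb R^k_+$, so $Y=\tilde Y$. Let $Hy\ge0$ be an irredundant subsystem of its inequalities. By (1), a face is efficient exactly when it contains no basis vector. In particular, every facet defined by a gap or clause inequality is efficient.

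Let $F$ be a maximal efficient face of dimension less than $k-1$. It lies in no efficient facet, so $\mathrm{id}(F)$ contains only literal inequalities. Any valid inequality active on $F$ is a nonnegative combination of these. Each gap or clause inequality involves a variable other than $r_0,l_{s+1},l_{s+2}$, and so none of them is active on $F$. A relative interior point $p$ of $F$ is therefore positive, and with $T=T(p)$ we have

$$F=F_T:=Q\cap\{f_\lambda=0\text{ for }\lambda\notin T\}.$$

If $T$ contained $\{\nu^+,\nu^-\}$, then $F$ would contain $p_\nu$. By Proposition 4.2(a), $T$ is a satisfying assignment.

Conversely, let $T$ be a satisfying assignment. Exactly $n$ inequalities are active at $p_T$, and they are linearly independent. Hence $F_T$ has dimension $k-n$ and lies in exactly $n$ facets, and the faces containing it are the sets $F_{T'}$ with $T'\supseteq T$. The face $F_T$ contains no basis vector, while each larger $F_{T'}$ contains some $p_\nu$. Thus $F_T$ is a maximal efficient face, and distinct assignments give distinct faces. □

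**Remarks 4.6.** (a) On the instances of Theorem 4.5, Algorithm MEF lists exactly the efficient facets. Its Step 3 looks for two rows, neither strictly positive, whose sum is strictly positive. Such rows must be literal rows, and two of them cannot cover all $n\ge3$ vectors $p_\nu$. It is therefore coNP-hard to decide whether the output of Algorithm MEF is complete.

(b) The missing faces in Theorem 4.5 satisfy $\dim F=k-|\mathrm{id}(F)|$, so they are of the type already characterized in [5, Theorem 3.3]. They are easy to recognize, and the difficulty lies entirely in finding one.

(c) Incompleteness of a list is certified by an efficient face contained in no listed face. Under the promise that the input is as described, the decision problems in Corollary 4.4(a) and Theorem 4.5 are thus coNP-complete.

(d) In Theorem 4.3 one may take $X$ to be a standard simplex and the columns of $C$ to be the vertices of $\tilde Y$. All extreme points of $X$ are then efficient and have distinct images. Since the maximal efficient faces of $X$ and $Y$ correspond under $C$ [5, Proposition 2.1], the hardness carries over to constraint space.

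(e) Let $N$ be the size of the input and output. Under the Exponential Time Hypothesis, 3-satisfiability cannot be decided in time subexponential in the number of clauses [11]. Under that hypothesis, Theorem 4.5 excludes listing in time $2^{o(\sqrt k)}N^{O(1)}$, and Theorem 4.3 excludes time $2^{o(k^{1/3})}N^{O(1)}$ for polytopes.

**Example 4.7.** Let the only clauses be the $n$ complementary pairs. Theorem 4.3 gives a polytope $Y$ with exactly $2^n+n$ maximal efficient faces of dimension at most $k-2$, although $\tilde Y$ has only polynomially many vertices and facets. If the clauses $\{1^+\}$ and $\{1^-\}$ are added, the construction gives exactly $n$ such faces.

## 5. Summary and conclusion

When the number of objectives is part of the input, knowing all vertices and facets of $\tilde Y$ does not make its maximal efficient faces easy to obtain. Unless P = NP, Algorithm MEF has no output-polynomial extension to all dimensions, even for bounded problems. Hence the bounded faces of a polyhedron can all be listed in output-polynomial time from its incidences [8], while under the same assumption the maximal ones cannot. The hardness of dualization in general lattices [2] thus persists in face lattices of polytopes.

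Two questions remain. The list $\mathcal L$ in Theorem 4.3 contains $n$ faces that are not facets, and we do not know whether it is hard to decide, for a polytope $Y$, that all maximal efficient faces have dimension $k-1$. It would also be of interest to know whether the $O(n^3)$ objectives used in the bounded case can be reduced to the $O(n^2)$ of Theorem 4.5.
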